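# FORESIGHT AND LOCK-IN AMONG COMPETING TECHNOLOGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lock-in to a "wrong" technology is usually blamed on ignorance. We ask what a decision-maker does who knows future payoffs in advance. Payoffs are bounded, discounted, and attached to the successive adoptions of each technology. For finitely many technologies, with any dependence and any flow of information, an optimal strategy adopts a technology infinitely often only if the lower limit of its forecast value is the highest. With "high" and "low" payoffs, a sufficiently patient decision-maker with perfect foresight therefore ends up almost surely with the technology whose limiting low payoff is strictly the largest, whatever the mean payoffs. If two rivals have the same limiting low payoff, a test on their learning curves decides whether monopoly is certain. In the limit of great patience and long foresight, we also determine the market leader at exponentially distant dates, ties apart.

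## 1. INTRODUCTION

This paper studies the choice among technologies with increasing returns when the results of future adoptions can be foreseen.

Arthur (1989) showed that increasing returns may lock a market in to an inferior technology. Rothschild (1974) showed that an optimal experimenter may settle on the inferior arm of a two-armed bandit. The two ideas are combined by Cowan (1991), and by the paper whose model we use, which we call the source paper. There a Bayesian decision-maker chooses between a more dispersed technology A and a less dispersed technology B. Each yields a "high" or a "low" payoff, and both payoffs rise with experience. Technology B may take the whole market without being efficient.

The source paper defines efficiency in an unusual way: by the choice of a decision-maker who knows the entire sequence of high and low payoffs. It does not work out this choice. Which technology would he end up with, if he too were free to switch in every period? And what if he could see only a few adoptions ahead?

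One might expect foresight to cure lock-in. We show that it creates a lock-in of its own. A foreseen run of low payoffs has to be worked through before anything beyond it can be collected, and a long enough run is never worth entering. If B has the larger low payoff in the limit, a sufficiently patient decision-maker with perfect foresight ends up with B with probability one, even when he knows that A is better on average. With a horizon of $k$ adoptions and discount factor $\delta$, the long-run criterion is

$$(1-\delta^k)\times\text{low payoff}+\delta^k\times\text{mean payoff}.$$

This is exact when the probabilities are known and the payoff tables are constant. With unknown probabilities and learning-by-doing, it holds in the limit of great patience and long foresight.

The source paper allows dependent priors, so the index theorem of Gittins (1979), which describes the long run through the running minima of the indices (see Weber, 1992), is not available. The closest result without independence is that of Rosenberg, Solan and Vieille (2010). They bound total experimentation under arbitrary information, and so extend the incomplete learning theorem of Brezzi and Lai (2000) to dependent arms. In their setting the payoff of an action is a fixed function of an unknown parameter. This excludes both learning-by-doing and foreseen runs. We borrow their comparison with a permanent commitment, and obtain a sharp bound and a survival theorem for arbitrary bounded payoff sequences. Our accounting by idle technologies is related to the tax problem of Varaiya, Walrand and Buyukkoc (1985).

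In the literature on incomplete learning, up to Kaji, Kandori and Yamamoto (2026), bad long-run choices rest on mistaken beliefs. So does the bias against risky alternatives in Denrell (2007). The lock-in studied here needs no mistaken belief. Merlis, Baudry and Perchet (2024) measure the value of foreseeing rewards attached to dates, over a finite horizon, whereas our concern is long-run selection.

Section 2 sets out the model and the basic inequality. Section 3 identifies the surviving technology. Section 4 describes the succession of market leaders, and Section 5 concludes.

## 2. THE MODEL

There are $m\ge2$ technologies. At each date $t=0,1,\dots$ one of them, $i_t$, is adopted. Let $n_i(t)$ be the number of adoptions of $i$ before $t$. A technology already adopted $n$ times pays $X_i(n)$ on its next adoption, as in Table 1.

**TABLE 1. Payoff of technology $i$ after $n$ adoptions**

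| Outcome | Payoff $X_i(n)$ | Probability |
|---|---|---|
| high | $H_i(n)$ | $\Pi_i$ |
| low | $L_i(n)$ | $1-\Pi_i$ |

*Assumption 1.* The sequences $H_i(n)>L_i(n)$ are non-decreasing, with finite limits $\bar H_i>\bar L_i$.

*Assumption 2.* The vector $\Pi$ has an arbitrary prior on $(0,1)^m$. Given $\Pi$, all outcomes are independent.

*Assumption 3.* At date $t$ the decision-maker has seen exactly the outcomes of $i$ numbered $n<n_i(t)+k_i$. The horizon $k_i$ belongs to $\{0,1,\dots,\infty\}$.

Assumption 1 describes bounded learning-by-doing. Assumption 2 allows dependent priors and also known probabilities. In Assumption 3, zero horizons give the decision-maker of the source paper and infinite horizons give its benchmark. We put $\delta^\infty=0$.

Outcomes belong to adoptions, as the stages of a development programme do. A low outcome cannot be avoided by waiting. This convention makes no difference without foresight, but it is essential here.

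A technology *survives* if it is adopted infinitely often. It achieves a *monopoly* if it is the only survivor. Its long-run mean payoff is

$$\mu_i=\Pi_i\bar H_i+(1-\Pi_i)\bar L_i ,$$

and we call it "wrong" if a rival has a larger one.

### 2.1. PRELIMINARIES

The definitions below, the Lemma and Proposition 1 need none of Assumptions 1–3. They hold in the following *general setting*. The $X_i(n)$ are arbitrary random variables with values in an interval of length $D$. The decision-maker receives arbitrary signals, which may depend on his past choices. His information at $t$, including the possibly randomized choice $i_t$, is $\mathcal F_t$, and it increases with $t$. We write $E_t$ for expectation given $\mathcal F_t$.

Fix $0<\delta<1$. The annuity value of using $i$ forever after $n$ adoptions is

$$Y_i(n)=(1-\delta)\sum_{l\ge0}\delta^lX_i(n+l).$$

The *forecast* of $i$ at date $t$, and its *floor*, are

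$$U_i(t)=E_t\,Y_i(n_i(t)),\qquad f_i=\liminf_{t\to\infty}U_i(t).$$

### 2.2. THE CHOICE OF TECHNOLOGIES

The decision-maker maximizes his expected discounted payoff. Throughout the paper he follows an arbitrary optimal strategy. Its continuation value is

$$V(t)=E_t\Big[(1-\delta)\sum_{u\ge t}\delta^{u-t}X_{i_u}(n_{i_u}(u))\Big].$$

Almost surely $V(t)\ge U_j(t)$ for every $j$. Otherwise he would gain by committing himself to $j$ on the event where this fails. Hence $\Delta(t)=V(t)-U_{i_t}(t)$ satisfies

$$\Delta(t)\ge0,\qquad U_j(t)\le U_{i_t}(t)+\Delta(t)\quad\text{for all }j. \tag{1}$$

**Lemma.** *In the general setting,*

$$E\sum_{t\ge0}\Delta(t)\le (m-1)D\,\frac{\delta}{1-\delta},$$

*and the constant cannot be improved for any $m$ and $\delta$.*

*Proof.* We may take the payoffs in $[0,D]$. Let $W(t)=\sum_jU_j(t)-V(t)$.

STEP 1. *We have*

$$W(t)-E_tW(t+1)=\frac{1-\delta}{\delta}\,\Delta(t). \tag{2}$$

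Indeed, let $x(t)$ be the conditional expectation of the payoff at $t$. Then

$$V(t)=(1-\delta)x(t)+\delta E_tV(t+1),\qquad U_{i_t}(t)=(1-\delta)x(t)+\delta E_tU_{i_t}(t+1).$$

Subtracting gives $E_t[V(t+1)-U_{i_t}(t+1)]=\Delta(t)/\delta$. For $j\ne i_t$ we have $E_tU_j(t+1)=U_j(t)$. Thus

$$W(t)=\sum_{j\ne i_t}U_j(t)-\Delta(t),\qquad E_tW(t+1)=\sum_{j\ne i_t}U_j(t)-\Delta(t)/\delta .$$

STEP 2. *We have $0\le W(t)\le(m-1)D$.*

The upper bound follows from $V(t)\ge U_1(t)$. For the lower bound, payoffs are non-negative, and none is collected sooner than it would be if its own technology were used exclusively from $t$ on. Taking expectations in (2) and summing proves the inequality.

STEP 3. *The constant is sharp.*

Let every technology pay $D$ on its first $N$ adoptions and $0$ afterwards. It is optimal to exhaust them in turn. Then $W(t)=0$ for $t\ge mN$, while

$$W(0)=mD(1-\delta^N)-D(1-\delta^{mN})$$

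tends to $(m-1)D$ as $N\to\infty$. Now sum (2). ∎

## 3. WHICH TECHNOLOGY ACHIEVES A MONOPOLY?

The forecast of the technology in use need not converge. The next result shows that its lower limit is what matters.

**PROPOSITION 1.** *In the general setting, almost surely every surviving technology $i$ satisfies $f_i=\max_jf_j$.*

*Proof.* Put the technologies idle at date 0 on $m-1$ shelves, one on each. Whenever the decision-maker switches, the outgoing technology takes the shelf of the incoming one.

STEP 1. *The forecast on each shelf converges.*

Fix a shelf and let $j$ be its occupant at $t$. Put $Z(t)=U_j(t)$ and $Z'(t+1)=U_j(t+1)$. Since $j$ is idle at $t$, we have $E_tZ'(t+1)=Z(t)$.

If $j$ stays on the shelf, then $Z(t+1)=Z'(t+1)$. If it leaves, then $j=i_{t+1}$, and (1) gives $Z(t+1)\le Z'(t+1)+\Delta(t+1)$.

Let $S(t)=\sum_{u\le t}\Delta(u)$. It follows that

$$Z(0)-S(0),\quad Z'(1)-S(0),\quad Z(1)-S(1),\quad Z'(2)-S(1),\ \dots$$

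is a supermartingale for $\mathcal F_0,\mathcal F_1,\mathcal F_1,\mathcal F_2,\dots$ By the Lemma it is bounded in $L^1$, and $S(t)$ converges. Hence $Z(t)$ and $Z'(t)$ converge almost surely to a common limit.

STEP 2. *Survivors eventually use only the best shelves.*

Let $z$ be the largest of the shelf limits. By (1), and because $\Delta(t)\to0$,

$$\liminf_t U_{i_t}(t)\ge z .$$

When a shelf changes occupant at $t$, we have $Z'(t)=U_{i_t}(t)$. So a shelf that changes occupant infinitely often has limit $z$. Every other shelf acquires a permanent occupant, which does not survive.

Thus a survivor $i$ is eventually always in use or on a shelf with limit $z$, and $f_i\ge z$. Every $j\ne i$ is idle infinitely often, so $f_j\le z$. ∎

We now return to Assumptions 1–3 and compute the floors. Define

$$\varphi_i=(1-\delta^{k_i})\bar L_i+\delta^{k_i}\mu_i,\qquad \ell_i=(1-\delta)\sum_{n\ge0}\delta^nL_i(n).$$

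The gain from experience still to come after $n$ adoptions is at most

$$d_i(n)=(1-\delta)\sum_{l\ge0}\delta^l\max\{\bar H_i-H_i(n+l),\ \bar L_i-L_i(n+l)\}.$$

Notice that $d_i(n)$ decreases to $0$ as $n\to\infty$. Also $d_i(0)\to0$ and $\ell_i\to\bar L_i$ as $\delta\to1$.

**PROPOSITION 2.** *Under Assumptions 1–3, the following hold almost surely.*

*(a) If $i$ survives, then $f_i=\varphi_i$, and for every $j$*

$$\varphi_i\ge\max\{\ell_j,\ E[\varphi_j\mid\mathcal F_\infty]-d_j(0)\}.$$

*(b) If the $\varphi_i$ are distinct, some technology achieves a monopoly. If moreover $\Pi$ is known and the payoff tables are constant, it is the one with the largest $\varphi_i$.*

*(c) If $\ell_j>\bar L_i+\delta^{k_i}(\bar H_i-\bar L_i)$ for all $i\ne j$, then $j$ achieves a monopoly, whatever the prior. In particular, this happens for all $\delta$ close enough to 1 if foresight is perfect and $\bar L_j>\max_{i\ne j}\bar L_i$.*

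*Proof.* Let $\bar X_i(n)$ equal $\bar H_i$ or $\bar L_i$ according as outcome $n$ of $i$ is high or low. Put

$$Q_i(n)=(1-\delta)\sum_{l<k_i}\delta^l\bar X_i(n+l)+\delta^{k_i}\mu_i\ \ge\ \varphi_i .$$

Given $\mathcal F_t$ and $\Pi$, an unseen outcome of $i$ is high with probability $\Pi_i$. Therefore

$$U_i(t)=Q_i(n_i(t))+\delta^{k_i}(E_t\mu_i-\mu_i)-e_i(t),\qquad 0\le e_i(t)\le d_i(n_i(t)). \tag{3}$$

On the event that $i$ survives, $\Pi_i$ is the limit of an observed frequency. There $E_t\mu_i\to\mu_i$ by martingale convergence, and $e_i(t)\to0$. Arbitrarily long runs of low outcomes occur infinitely often, and $n_i(t)$ passes through every integer. Hence $f_i=\liminf_nQ_i(n)=\varphi_i$.

For any $j$, (3) gives $U_j(t)\ge E_t\varphi_j-d_j(0)$. Also $U_j(t)\ge\ell_j$, because $L_j$ is non-decreasing. Proposition 1 now gives (a). It also shows that two survivors have equal $\varphi$, which together with (a) gives (b). Under the hypothesis of (c), $\varphi_i<\ell_j$ for every $i\ne j$, so only $j$ can survive. ∎

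The mixture $\varphi_i$ of a worst case and a mean has the form of the criterion of Hodges and Lehmann (1952). Here it describes the long-run behaviour of a risk-neutral Bayesian.

For example, let A pay 10 or 0, let B pay 5 or 4, and let $\delta=0.9$. Suppose the probabilities are known and $\Pi_A=0.6$. Without foresight A takes the market. With a horizon of nine adoptions B takes it with probability one, since $10\delta^9<4$.

*Remark.* Foresight need not be accurate. Suppose each outcome within the horizon is seen only through one signal, equal to its indicator (1 for high) plus independent normal noise with mean zero and variance $\sigma^2$. The outcome itself is seen on adoption. Then Proposition 2 remains true for every $\sigma>0$.

Indeed, the lower bounds on forecasts are unchanged. Given $\Pi$ and $\mathcal F_t$, a future outcome whose signal is below $-M$ is high with probability at most

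$$p_M=\min\{1,\ e^{-M/\sigma^2}\Pi_i/(1-\Pi_i)\}.$$

If $i$ survives, $E_tp_M\to p_M$, and arbitrarily long runs of such signals recur. So $f_i\le\varphi_i+Dp_M$ for every $M$, and again $f_i=\varphi_i$.

Proposition 2 leaves open the case of perfect foresight with equal limiting low payoffs. In that case learning-by-doing is the only source of monopoly. Put

$$h_i=(1-\delta)\sum_{n\ge0}\delta^nH_i(n),\qquad \rho_i=\frac{\log(1-\Pi_i)}{\log\delta}.$$

**PROPOSITION 3.** *Under Assumptions 1–3, let there be two technologies, with $k_A=k_B=\infty$ and $\bar L_A=\bar L_B=\bar L$. For almost every $\Pi$, monopoly has conditional probability one if and only if, for at least one $i$,*

$$h_i\le\bar L\qquad\text{or}\qquad\sum_n\big(\bar L-L_i(n)\big)^{\rho_i}=\infty. \tag{4}$$

*If the payoff tables are constant, monopoly has probability zero.*

*Proof.* STEP 1. *There is a monopoly if some $Y_i(n)<\bar L$, and there is none if all $Y_i(n)>\bar L$.*

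With perfect foresight $U_i(t)=Y_i(n_i(t))$, and $V(t)$ is almost surely the optimal value of a deterministic problem starting from $(n_A(t),n_B(t))$. So $W(t+1)$ is known at $t$, and (2) shows that $W$ is non-increasing. Moreover $W(t)\le\min_iU_i(t)$, and $W(t)$ equals the idle forecast minus $\Delta(t)$. It therefore converges to the shelf limit $z$.

If both technologies survive, the proofs of Propositions 1 and 2 give $z=f_A=f_B=\bar L$. Every position is visited, so $Y_i(n)\ge\bar L$ for all $i$ and $n$. If instead $j$ has a monopoly and $i$ stops after $N$ adoptions, then $Y_i(N)=f_i\le f_j=\bar L$.

With constant tables, all $Y_i(n)>\bar L$ almost surely, which proves the last assertion. For the rest, condition on $\Pi$, fix a technology and drop its subscript. Write $b_n=\bar L-L(n)$ and $a=\bar H-\bar L$.

STEP 2. *If (4) holds, almost surely some $Y(n)<\bar L$.*

If $h\le\bar L$, this follows from $Y(0)<h$. Suppose the series diverges, so that all $b_n>0$. Let $r_n$ be the least integer $r\ge1$ with $\delta^ra<(1-\delta)b_n$. For $n\ge1$, let $\Gamma_n$ be the event that outcome $n-1$ is high and the next $r_n$ outcomes are low. On $\Gamma_n$,

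$$Y(n)-\bar L\le-(1-\delta)b_n+\delta^{r_n}a<0 .$$

For large $n$, the minimality of $r_n$ gives

$$P(\Gamma_n)=\Pi\,\delta^{\rho r_n}\ge\Pi\,[\delta(1-\delta)b_n/a]^\rho ,$$

so $\sum P(\Gamma_n)=\infty$. Any two of these events are disjoint or independent. The number of $\Gamma_1,\dots,\Gamma_N$ that occur thus has variance at most its mean. By Chebyshev's inequality, almost surely some $\Gamma_n$ occurs.

STEP 3. *If (4) fails, with positive probability all $Y(n)>\bar L$.*

For large $n$ we have $H(n)\ge\bar L+a/2$. If the first high outcome from such an $n$ onwards is at $n+r$, then

$$Y(n)-\bar L\ge-b_n+(1-\delta)\delta^ra/2 .$$

Since $r$ is geometric, $P(\delta^r\le x)\le x^\rho$ for $x\ge0$. Hence $P(Y(n)\le\bar L)\le[2b_n/((1-\delta)a)]^\rho$, which is summable. Choose $N$ such that

$$\sum_{n\ge N}P(Y(n)\le\bar L)<1\qquad\text{and}\qquad\sum_{l<N}\delta^l(H(l)-\bar L)>0 .$$

Because $H$ is non-decreasing, the second sum stays positive when it is started at any $n<N$.

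The event that $Y(n)>\bar L$ for all $n\ge N$ has positive probability. It is independent of the event that the first $N$ outcomes are high. On their intersection $Y(n)>\bar L$ for every $n$.

The two technologies are independent given $\Pi$, so the three steps prove the Proposition. ∎

Suppose, for instance, that $\bar L-L_i(n)$ is of exact order $n^{-\alpha}$. The series in (4) then diverges precisely when $(1-\Pi_i)^\alpha\ge\delta$. Slow learning makes monopoly certain, however small its total effect on payoffs.

## 4. THE ROAD TO THE "WRONG" TECHNOLOGY

A decisive run of low payoffs may be long in coming. We now ask who holds the market in the meantime. Keep the payoff tables and the prior fixed, and let

$$\delta=e^{-1/T},\qquad T\to\infty,\qquad \delta^{k_i}\to w_i\in[0,1). \tag{5}$$

Thus the horizons are at least of the order of $T$. Perfect foresight gives $w_i=0$.

The certainty equivalent of a mature payoff, at absolute risk aversion $v$, is

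$$c_i(v)=-\frac1v\log\big[\Pi_ie^{-v\bar H_i}+(1-\Pi_i)e^{-v\bar L_i}\big],\qquad c_i(0)=\mu_i .$$

It is smooth and decreasing on the real line, and tends to $\bar L_i$ as $v\to\infty$. Define

$$C_i(\lambda)=w_i\mu_i+\int_{w_i}^1c_i(\lambda y)\,dy,\qquad R_i(s)=\sup_{\lambda>0}\Big\{C_i(\lambda)-\frac s\lambda\Big\}.$$

On $(0,\infty)$ the function $R_i$ is convex, continuous and non-increasing. Its limits are

$$R_i(0+)=\mu_i,\qquad R_i(\infty)=C_i(\infty)=(1-w_i)\bar L_i+w_i\mu_i .$$

These quantities depend on $\Pi$. A statement holds *with high probability* on an event if the probability that the event occurs and the statement fails tends to zero.

**PROPOSITION 4.** *Let Assumptions 1–3 and (5) hold.*

*(a) Fix $0<s<\infty$ and let $t=\lfloor e^{sT}\rfloor$. On the event that $R_j(s)>R_i(s)$ for all $i\ne j$, the market share $n_j(t)/t$ tends to one in probability.*

*(b) On the event that $R_j(\infty)>R_i(\infty)$ for all $i\ne j$, technology $j$ achieves a monopoly with high probability. On the same event, the total number $N_i$ of adoptions of a rival $i$ satisfies, in probability,*

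$$\frac1T\log(1+N_i)\ \longrightarrow\ J_i=\sup_{\lambda\ge0}\lambda\,[C_i(\lambda)-R_j(\infty)]<\infty .$$

*Proof.* Fix $\varepsilon>0$. Steps 2 and 3 are a weighted form of the argument of Erdős and Rényi (1970) on extreme moving averages. We prove them given $\Pi$. They then hold under the prior by dominated convergence.

STEP 1. *With high probability, $|U_i(t)-Q_i(n_i(t))|\le\varepsilon$ for all $i$ and $t$.*

In (3) we have $d_i(0)\to0$. If $k_i=\infty$, the middle term vanishes. Otherwise let $\hat\mu$ be the average of $\bar X_i(0),\dots,\bar X_i(k_i-1)$. It is known at date 0, and $E(\mu_i-\hat\mu)^2\le D^2/(4k_i)$. Doob's inequality gives $E\sup_t(E_t\mu_i-\hat\mu)^2\le D^2/k_i$. By (5), $k_i\to\infty$.

STEP 2. *For $0<s\le\infty$, with high probability $Q_j(n)\ge R_j(s)-\varepsilon$ for all $n\le e^{sT}$.*

For $s=\infty$, use $Q_j(n)\ge\varphi_j\to R_j(\infty)$. For finite $s$, independence gives, for every real $\lambda$,

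$$\frac1T\log E\,e^{-\lambda TQ_j(n)}=-\lambda\Big[\delta^{k_j}\mu_j+\sum_{l<k_j}(\delta^l-\delta^{l+1})\,c_j\big(\lambda T(1-\delta)\delta^l\big)\Big]\longrightarrow-\lambda C_j(\lambda). \tag{6}$$

Here $T(1-\delta)\to1$, and the sum converges as a Riemann sum.

Choose $\lambda>0$ with $C_j(\lambda)-s/\lambda>R_j(s)-\varepsilon/2$. Markov's inequality and (6) give

$$P\big(Q_j(n)<R_j(s)-\varepsilon\big)\le\exp\{-T(s+\lambda\varepsilon/2-o(1))\},$$

uniformly in $n$. Now sum over $n\le e^{sT}$.

STEP 3. *For $0<r<\infty$, with high probability at least $T^2$ positions $n<e^{rT}$ satisfy $Q_i(n)\le R_i(r)+\varepsilon$.*

Define $Q_i'$ like $Q_i$, but with horizon $\min\{k_i,\lceil T^2\rceil\}$. Then $|Q_i'-Q_i|\le De^{-T}$, and the limit (6) holds for $Q_i'$.

We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). Because the limit in (6) is finite and differentiable for all real $\lambda$, it says that for every open set $O$ and every $x\in O$,

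$$\liminf\frac1T\log P(Q_i'(n)\in O)\ge-\sup_{\lambda\in\mathbb R}\lambda\,[C_i(\lambda)-x].$$

Take $O=(-\infty,R_i(r)+\varepsilon/2)$. Choose $0<r'<r$ so that $x=R_i(r')$ lies in $O$. For $\lambda>0$ we have $\lambda[C_i(\lambda)-x]\le r'$, by the definition of $R_i$. For $\lambda\le0$ the same expression is at most zero, because $C_i(\lambda)\ge\mu_i\ge x$. Thus $P(Q_i'(n)\in O)\ge e^{-T(r'+o(1))}$.

The multiples of $\lceil T^2\rceil$ below $e^{rT}$ provide independent trials. The number of successes is binomial with mean at least $e^{T(r-r'-o(1))}$. Chebyshev's inequality completes the step.

STEP 4. *Let $0<r<\infty$, $0<s\le\infty$ and $i\ne j$. On the event $R_i(r)<R_j(s)$, with high probability there is no date at which $n_i\ge e^{rT}$ and $n_j\le e^{sT}$.*

Suppose that $R_j(s)-R_i(r)>5\varepsilon$, that the conclusions of Steps 1–3 hold, and that there is such a date. Each position found in Step 3 was then used at an earlier date $t$, when $n_j(t)\le e^{sT}$. At that date (1) gives

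$$\Delta(t)\ge U_j(t)-U_i(t)\ge R_j(s)-R_i(r)-4\varepsilon>\varepsilon .$$

Hence $\sum_t\Delta(t)\ge\varepsilon T^2$. Since $\delta/(1-\delta)\le T$, the Lemma bounds the probability of this by $(m-1)D/(\varepsilon T)$. Let $T\to\infty$ and then $\varepsilon\to0$.

STEP 5. *Conclusion.*

The auxiliary exponents chosen below may depend on $\Pi$. We take them rational, so that Step 4 is applied on countably many events.

For (a), continuity gives $r<s$ with $R_i(r)<R_j(s)$ for all $i\ne j$. Since $n_j(t)\le e^{sT}$, Step 4 gives $n_i(t)<e^{rT}=o(t)$ with high probability.

For (b), fix $i\ne j$. Choose $\lambda_0,\eta>0$ such that $C_i(\lambda)\le R_j(\infty)-\eta$ for $\lambda\ge\lambda_0$. This shows that $J_i<\infty$. It also shows that, for $r>J_i$,

$$R_i(r)\le R_j(\infty)-\min\{\eta,(r-J_i)/\lambda_0\}<R_j(\infty).$$

Step 4 with $s=\infty$ gives $N_i<e^{rT}$ with high probability. This proves the monopoly and the upper bound.

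If $0<r<J_i$, then $R_i(r)>R_j(\infty)$. So there is a finite $s$ with $R_l(s)<R_i(r)$ for all $l\ne i$. By Step 4, with high probability no such $l$ reaches $e^{sT}$ adoptions while $n_i\le e^{rT}$. Since something is adopted at every date, $N_i>e^{rT}$. ∎

Say that a technology *leads at $s$* if its $R_i(s)$ is strictly the largest. Proposition 4 can then be read as follows. Let $\lambda(s)\in(0,\infty]$ maximize $\max_iC_i(\lambda)-s/\lambda$. A maximizer exists because the $C_i$ are bounded and continuous on $(0,\infty]$. Adding the optimality inequalities for two values of $s$ shows that $\lambda(s)$ is non-decreasing. If $j$ leads at $s$, the maximum equals $R_j(s)$ and no rival attains it, so

$$C_j(\lambda(s))>C_i(\lambda(s))\quad\text{for all }i\ne j. \tag{7}$$

The market therefore behaves as if the decision-maker were growing more risk averse with time.

For two technologies ordered by dispersion, as in the source paper, only a few histories are possible.

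**PROPOSITION 5.** *Let $\bar H_A>\bar H_B>\bar L_B>\bar L_A$ and $w_A=w_B=w<1$.*

*(a) If $\mu_B\ge\mu_A$, then B leads at every $s$.*

*(b) If $\mu_A>\mu_B$, then A leads for small $s$, and $R_B-R_A$ changes sign at most twice. It changes sign exactly once if $R_B(\infty)>R_A(\infty)$, and in particular under perfect foresight.*

*(c) For some parameters with $w>0$, the lead passes from A to B and back to A.*

*Proof.* Let $g=c_B-c_A$ and $G=C_B-C_A$, both on $(0,\infty)$.

STEP 1. *Part (a).*

For $v>0$, let $\chi$ be the chord of $x\mapsto e^{-vx}$ over $[\bar L_A,\bar H_A]$. It is decreasing, and lies strictly above the curve at $\bar L_B$ and $\bar H_B$. So, given $\Pi$,

$$Ee^{-v\bar X_B}<\chi(\mu_B)\le\chi(\mu_A)=Ee^{-v\bar X_A}.$$

Thus $g>0$, and $G>0$ on $(0,\infty]$. The supremum defining $R_A(s)$ is attained on $(0,\infty]$, so $R_B(s)>R_A(s)$.

STEP 2. *The derivative $g'$ changes sign at most once.*

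Let $F_i$ be the distribution function of $\bar X_i$ given $\Pi$. For any constant $a$, integration by parts shows that $g(v)-a$ has the sign of

$$\int e^{-vx}\,[F_A(x)-F_B(x+a)]\,dx .$$

The bracket has at most three non-zero steps. It can change sign twice only when the two supports interlace, and then its middle step equals $\Pi_B-\Pi_A$.

A Laplace transform has no more sign changes than the function transformed (Karlin, 1968). For large $v$ it has the sign of the leftmost step. So if $g-a$ changes sign twice, its middle sign is that of $\Pi_B-\Pi_A$, whatever $a$ is. Hence $g$ is quasi-concave if $\Pi_B\ge\Pi_A$, and quasi-convex otherwise.

STEP 3. *Part (b).*

We have

$$\lambda^2G'(\lambda)=\int_{w\lambda}^{\lambda}v\,g'(v)\,dv .$$

If $g'$ has one sign, so has $G'$. Suppose $g'\ge0$ below some $v_0$ and $g'\le0$ above it; the opposite case is symmetric. The integral is then non-negative for $\lambda\le v_0$, non-positive for $w\lambda\ge v_0$, and non-increasing in between.

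Thus $G'$ changes sign at most once, and $G$ at most twice. By (7) and the monotonicity of $\lambda(s)$, the same bound holds for $R_B-R_A$. The remaining assertions follow from the limits of $R_i$ at $0$ and at $\infty$.

STEP 4. *Part (c).*

Take $w=1/2$. Let A pay 10 or 0, with $\Pi_A=0.9$, and let B pay 7 or 1. For every $\Pi_B$ we have $\mu_A=9>\mu_B$ and $R_A(\infty)=4.5>4>R_B(\infty)$. So A leads for small and for large $s$.

Fix $s$ with $R_A(s)<5$. As $\Pi_B\to1$, we have $C_B(\lambda)\to7$ for every finite $\lambda>0$, and hence $R_B(s)\to7$. So B leads at $s$ when $\Pi_B$ is close enough to one. ∎

## 5. CONCLUSION

Increasing returns and incomplete learning are two known causes of lock-in. When payoffs belong to successive adoptions, foresight is a third. It operates even if the probabilities are known and experience has no effect. With perfect foresight and enough patience, it hands the market to the technology with the strictly best limiting low payoff.

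This bears on the benchmark of the source paper. If efficiency means the eventual choice of a patient decision-maker who knows the whole sequence, then B is efficient whenever $\bar L_B>\bar L_A$, regardless of the probabilities. That decision-maker makes no error, and foresight cannot lower his expected discounted profit. The cost falls on late adopters. Proposition 4 shows that for a very patient decision-maker they may be very late indeed.

There is also a lesson for policy. Take two technologies with known probabilities and constant payoff tables, each with a mean above the other's low payoff. Suppose that neither can be foreseen unless an authority publishes its sequence. By Proposition 2(b), the authority can give the market to either one, with probability one and with no subsidy, by publishing the truth about its rival.
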